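# Loop Shaping without the Waterbed Effect in Incrementally Stable Projected Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based controllers, such as the hybrid integrator-gain system (HIGS), are intended to escape the limitations of linear time-invariant (LTI) control. Incremental stability gives their loops a well-defined nonlinear Bode plot. We determine how far this plot can be shaped for a stabilizable and detectable discrete-time LTI plant. Let $T$ be any continuous closed-loop frequency response, causal or not, that obeys the algebraic constraints of the plant, and fix an integer $m$. We show that LTI filters and finitely many sector projections reproduce $T$ in steady state, to any root-mean-square accuracy, on all sums of at most $m$ sinusoids. The closed loop is incrementally input-to-state stable. The infimal incremental $\ell_2$-gain at which this is possible equals the larger of $\|T\|_\infty$ and the optimal LTI $H_\infty$ level. Thus, for a stable scalar plant without zeros on the unit circle, the sensitivity plot can lie below $\varepsilon$ at all frequencies while the incremental gain stays below $1+\varepsilon$. A second approach uses only standard HIGS elements. A finite bank of them reproduces $T$ on single sinusoids, with no claim of optimal gain. For scalar plants without zeros on the unit circle, one HIGS lowers the sensitivity plot of any stabilizing LTI design by a uniform factor at every frequency. These are existence results, and the controllers can be very large.

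## 1 Introduction

The HIGS is an integrator whose state is projected onto a sector [2, 3]. It is known to overcome overshoot limitations of LTI control [4]. Much of its motivation, however, comes from the frequency domain, where Bode's sensitivity integral forces attenuation in one band to be paid for in another [5]. Evidence that hybrid elements relax this waterbed effect rests largely on describing functions and their higher-order versions [6, 7], which approximate the closed-loop response.

For convergent systems no approximation is needed. Each sinusoid produces a unique steady state, whose size defines a nonlinear Bode plot [8]. Bertollo, van den Eijnden and Heemels [1] gave conditions for incremental input-to-state stability (δISS) and convergence of discrete-time projected control systems. They computed such a plot, and left loop shaping and synthesis for future work. Krebbekx, Tóth and Das [9] bound these plots for a given controller, and Moreschini and Scandella [10] formulate a nonlinear loop-shaping problem. This leaves a basic question: which plots can an incrementally stable projected controller produce, and at what cost in incremental gain?

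We make three contributions, all for stabilizable and detectable discrete-time LTI plants.

1. Every continuous frequency response $T$ allowed by the plant algebraically can be approximated on sums of at most $m$ sinusoids, uniformly in their frequencies and amplitudes. The controller depends on $m$ and on the accuracy. The infimal incremental gain is $\max\{\|T\|_\infty,\gamma_{\rm LTI}\}$, where $\gamma_{\rm LTI}$ is the optimal $H_\infty$ level (Theorem 4.1). Analyticity, and with it the Bode and Poisson integrals, therefore places no constraint on the plot.
2. On single sinusoids, and without the gain bound, a bank of standard HIGS elements suffices (Theorem 5.2).
3. For a scalar plant without zeros on the unit circle, a single HIGS improves the sensitivity plot of every stabilizing LTI design at all frequencies (Theorem 5.3).

The lower bound $\gamma_{\rm LTI}$ is an incremental form of the result of Khargonekar and Poolla [11]; the new part is attainability. Nonlinear versions of the waterbed effect [12, 13] concern finite-energy or stochastic inputs, so they do not conflict with our results. Unknown sinusoids can also be rejected by adaptive regulators [14, 15, 16] and predicted by adaptive filters [17]. To our knowledge, those works give no global incremental gain bound. Obtaining one is the main difficulty here, because the dependence of an adapted filter on its data contributes to the gain.

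Section 2 collects preliminaries and Section 3 states the problem. Section 4 proves the main theorem, and Section 5 treats HIGS elements. Technical proofs are in the appendices.

**Notation.** Signals are real and indexed by $j\in\mathbb Z$. We write $x^-$ or $\sigma x$ for $x(j-1)$, so $\sigma$ has frequency response $e^{-i\omega}$. The prefix $\delta$ denotes the difference of two trajectories, $\|\cdot\|$ is the $\ell_2$-norm of a signal, and
$$\|d\|_{\rm rms}^2:=\limsup_{n\to\infty}\frac1n\sum_{j=0}^{n-1}|d(j)|^2 .$$
Distances between frequencies are taken modulo $2\pi$. A *multiplier* is a continuous $2\pi$-periodic matrix function $G$ with $G(-\omega)=\overline{G(\omega)}$, and $\|G\|_\infty:=\max_\omega\|G(\omega)\|$. A *stable filter* is a causal, finite-dimensional, exponentially stable LTI system. FIR stands for finite impulse response.

## 2 Preliminaries: Incremental stability and nonlinear Bode plots

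Consider $x=F(x^-,w^-)$, $z=H(x,w)$, where $F$ and $H$ are globally Lipschitz and vanish at the origin.

**Definition 2.1.** The system is *stable* if there are $C>0$ and $\rho\in(0,1)$ such that all pairs of solutions satisfy
$$|\delta x(j)|\le C\rho^j|\delta x(0)|+C\sum_{k=0}^{j-1}\rho^{j-1-k}|\delta w(k)|,\qquad j\ge0 .$$

A stable system is δISS, and hence uniformly globally convergent [1, Corollary 2.9]. This means that each bounded input on $\mathbb Z$ has a unique bounded solution, which attracts all other solutions. Series and parallel connections preserve stability. The steady-state input-output map of a stable system is of the following type.

**Definition 2.2.** A time-invariant map $\mathcal F$ on bounded signals is a *fading operator* if $\mathcal F0=0$ and, for some $C>0$ and $\rho\in(0,1)$,
$$|\delta(\mathcal Fw)(j)|\le C\sum_{k\ge0}\rho^k|\delta w(j-k)| .$$
The *incremental gain* $\Gamma(\mathcal F)$ of an operator is its Lipschitz constant on $\ell_2$.

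Truncating bounded inputs to $[0,n)$ changes the output of a fading operator on that interval by $O(\rho^j)$. Therefore
$$\|\mathcal Fw_1-\mathcal Fw_2\|_{\rm rms}\le\Gamma(\mathcal F)\,\|w_1-w_2\|_{\rm rms}.\tag{1}$$

An *$m$-tone* is a signal $w(j)=\sum_{l=1}^m\operatorname{Re}(c_le^{i\omega_lj})$, with arbitrary real $\omega_l$ and complex vectors $c_l$. A multiplier $G$ acts on it by $c_l\mapsto G(\omega_l)c_l$, and $\|Gw\|_{\rm rms}\le\|G\|_\infty\|w\|_{\rm rms}$.

**Definition 2.3.** The *nonlinear Bode plot* $\beta_{\mathcal F}(\omega)$ is the supremum of $\|\mathcal Fw\|_{\rm rms}/\|w\|_{\rm rms}$ over nonzero $1$-tones $w$ of frequency $\omega$.

This is the quantity plotted in [1], taken at the worst phase and amplitude. It includes all output harmonics.

## 3 Projected controllers and problem formulation

### 3.1 Projected controllers

Let $\mathcal S(e)$ be the segment with endpoints $k_1e$ and $k_2e$. The *sector projection* of $v\in\mathbb R$ is
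$$\Pi_{\mathcal S(e)}(v)=\operatorname{med}(k_1e,\,k_2e,\,v),$$
where $\operatorname{med}$ denotes the median. The discrete-time HIGS [1, 3] is $x_h=\operatorname{med}(0,\,ke,\,x_h^-+be)$, with $k,b>0$. Letting $e$ and $v$ be separately filtered signals is in the spirit of [18].

**Definition 3.1.** A *network* is a finite interconnection of constant gains, adders, unit delays and sector projections, without algebraic loops. It is *static* if it has no delays. It is *feedforward* if it is a static network applied to finitely many samples of the input. A *HIGS network* is a network in which every projection belongs to a HIGS.

Networks are time-invariant, odd and positively homogeneous.

**Remark 3.2.** Section 4 uses only the projection $\operatorname{med}(-e,e,v)$. A HIGS clocked three times per sample computes it. Indeed, take $k=b=1$ and feed in $0$, $v-e$, $2e$. The successive states are $0$, $v-e$ and $e+\operatorname{med}(-e,e,v)$.

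### 3.2 Problem formulation

Consider the plant
$$x_p=Ax_p^-+Bu^-+B_ww^-,\qquad z=C_zx_p+D_zu+D_ww,\qquad y=Cx_p+D_yw,$$
with disturbance $w$, performance output $z$ and measurement $y$. Assume that $A+BK_c$ and $A-K_oC$ are Schur for some $K_c,K_o$. We use controllers in the Youla form
$$\hat x=A\hat x^-+Bu^-+K_or^-,\qquad r=y-C\hat x,\qquad u=K_c\hat x+q,\qquad q=\mathcal Qr.\tag{2}$$
Then $r=T_2w$ and $z=T_0w+T_1q$, for stable filters $T_0,T_1,T_2$. Letting $\mathcal Q$ range over stable filters gives all stabilizing LTI controllers [19]. The closed-loop operator is
$$\mathcal T=T_0+T_1\mathcal QT_2 .$$
If $\mathcal Q$ is a stable network, the closed loop is a cascade of stable systems, so it is δISS and convergent. Define
$$\gamma_{\rm LTI}:=\inf\{\|T_0+T_1QT_2\|_\infty: Q\text{ a stable filter}\}.$$

**Definition 3.3.** A *target* is a multiplier $T=T_0+T_1\Phi T_2$, where $\Phi$ is any multiplier. It is *attainable at level $\gamma$* if, for all $m\ge1$ and $\varepsilon>0$, some stable network $\mathcal Q$ gives $\Gamma(\mathcal T)\le\gamma$ and
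$$\|\mathcal Tw-Tw\|_{\rm rms}\le\varepsilon\|w\|_{\rm rms}\quad\text{for all $m$-tones }w.\tag{3}$$

At each single frequency, a target takes a value that some LTI loop could take. Only continuity links its values at different frequencies. Inequality (3) prescribes gain and phase, bounds the distortion, and implies $\big|\beta_{\mathcal T}(\omega)-\|T(\omega)\|\big|\le\varepsilon$.

**Example 3.4 (Sensitivity).** Let $y=Pu+w$, where $P$ is scalar, rational, strictly causal, minimally realized, and has no zeros on the unit circle. From (2), $y=G_rr+G_qq$ with stable filters $G_r,G_q$. The filter $G_q$ is a coprime numerator of $P$, so it has no zeros on the unit circle. Choosing $\Phi=-G_r/G_q$ shows that zero sensitivity is a target. In contrast, every LTI sensitivity $S$ satisfies $\int_{-\pi}^{\pi}\log|S|\,d\omega\ge0$ [5].

## 4 Prediction and loop-transformation approach

**Theorem 4.1.** *Let $T$ be a target and $\gamma_*:=\max\{\|T\|_\infty,\gamma_{\rm LTI}\}$.*

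*(i) $T$ is attainable at every level $\gamma>\gamma_*$.*

*(ii) $T$ is attainable at no level $\gamma<\gamma_*$, even if $\mathcal Q$ may be any fading operator.*

Part (ii) is proved in Appendix A. For part (i), we first treat the identity under a delay constraint, and then reduce every target to that case.

### 4.1 A nearly nonexpansive predictor

**Proposition 4.2.** *For all integers $m,h\ge1$ and all $\varepsilon>0$, there is a scalar feedforward network $\mathcal P$ such that:*

- *$(\mathcal Pd)(j)$ depends only on samples of $d$ up to time $j-h$;*
- *$\Gamma(\mathcal P)\le1+\varepsilon$;*
- *$\|\mathcal Pd-d\|_{\rm rms}\le\varepsilon\|d\|_{\rm rms}$ for every $m$-tone $d$.*

The construction splits the input into frequency bands at many resolutions. Each band that carries enough energy is delayed, and then rotated by a phase estimated from the past. Two devices make the data dependence of this filter cheap. The cutoffs vary slowly on a logarithmic scale, and at most resolutions the phase estimates are insensitive to perturbations.

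Fix $\eta\in(0,1)$, and set $\theta:=\eta^4e^{-2/\eta}$ and $\varsigma:=\eta^2\theta^3$. Choose smooth $s,\chi:[0,\infty)\to[0,1]$ with $|ts'(t)|\le\eta$, $|t\chi'(t)|\le\eta$, and
$$s=0\text{ on }[0,\theta],\quad s=1\text{ on }[\eta^4,\infty),\qquad \chi=1\text{ on }[0,\varsigma e^{-2/\eta}],\quad\chi=0\text{ on }[\varsigma,\infty).$$
Let $M,L\ge1$ be integers and $J:=2^M$. A *band* is a pair $\iota=(N,k)$ with *scale* $N\in\{2,4,\dots,2^M\}$ and $0\le k<N$. Its Fejér kernel is
$$F_\iota(\omega):=\Big|\frac1N\sum_{l=0}^{N-1}e^{il(\omega-2\pi k/N)}\Big|^2 .$$
These kernels satisfy
$$\sum_kF_{(N,k)}=1,\qquad F_\iota(\omega)\le\Lambda_\iota(\omega):=\min\Big\{1,\frac{\pi^2}{N^2|\omega-2\pi k/N|^2}\Big\}.\tag{4}$$

Cut $d$ into blocks $d_b(t):=d(bJ+t)$, $0\le t<J$, extended by zero. Put $\hat d_b(\omega):=\sum_td_b(t)e^{-i\omega t}$, and define measures on the circle by
$$\nu_b:=|\hat d_b|^2\frac{d\omega}{2\pi},\qquad \mu_b:=\sum_{b'\in I_b}\nu_{b'},\qquad I_b:=\{b-L,\dots,b-1\}.$$
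Let $E_b$ be the mass of $\mu_b$. If $E_b>0$, then each $E_{\iota b}:=\int F_\iota\,d\mu_b$ is positive, and we set
$$\phi_{\iota b}:=\frac1{E_{\iota b}}\int F_\iota e^{iN\omega}d\mu_b,\qquad g_{\iota b}:=s\Big(\frac{E_{\iota b}}{E_b}\Big)\phi_{\iota b},\qquad G_b(\omega):=\frac1M\sum_\iota g_{\iota b}F_\iota(\omega)e^{-iN\omega}.$$
The function $F_\iota e^{-iN\omega}$ contains only the terms $e^{-il\omega}$ with $1\le l<2N$. Moreover, $\mu_b$ is symmetric and $|g_{\iota b}|\le1$. Hence $G_b$ is a real, strictly causal FIR filter with $\|G_b\|_\infty\le1$.

Finally, with $R_b(t):=\sum_{t'<t}d_b(t')^2$, define
$$(\mathcal Bd)(bJ+t):=\chi\big(R_b(t)/E_b\big)\,(G_bd_b)(t),\qquad0\le t<J.\tag{5}$$
The output is zero when $E_b=0$.

The right-hand side of (5) is a function $V_t$ of the preceding $LJ+t$ samples. It is odd and positively homogeneous of degree one. It is also smooth away from the origin, because it vanishes near points with $E_b=0$ and $R_b(t)>0$. In particular, $V_t$ is globally Lipschitz.

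**Lemma 4.3.** *For each $m$ there is $C_m$ with the following property. For every $\eta\in(0,1)$, one can choose $M$ and $L$ so that $\Gamma(\mathcal B)\le1+125\eta$ and $\|\mathcal Bd-d\|_{\rm rms}\le C_m\eta\|d\|_{\rm rms}$ for all $m$-tones $d$.*

**Lemma 4.4.** *Let $V:\mathbb R^n\to\mathbb R$ be odd, positively homogeneous of degree one, and smooth away from $0$. Then there are static networks $\tilde V$ for which the Lipschitz constant of $V-\tilde V$ is arbitrarily small.*

These lemmas are proved in Appendices B and A, respectively.

*Proof of Proposition 4.2.* The operator $\mathcal B$ commutes with $\sigma^J$. Hence the average $J^{-1}\sum_{l=0}^{J-1}\sigma^{-l}\mathcal B\sigma^l$ is time-invariant; this is the cycle spinning of [20]. By convexity, the average satisfies both bounds of Lemma 4.3. Its output is $J^{-1}\sum_tV_t$, evaluated on past samples.

Replace each $V_t$ by a network from Lemma 4.4. A function of $n$ samples with Lipschitz constant $\lambda$ defines an operator of incremental gain at most $\lambda\sqrt n$. By (1), both bounds therefore change arbitrarily little. Taking $\eta$ small settles the case $h=1$.

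For general $h$, replace every delay by $\sigma^h$. The network then acts separately on the $h$ subsequences $d(hj+l)$. These are $m$-tones whenever $d$ is, so both bounds persist. ∎

### 4.2 From prediction to arbitrary targets

**Lemma 4.5.** *Let $T_0,T_1,T_2,\Phi$ be multipliers and $T=T_0+T_1\Phi T_2$. Suppose that $\|T_0\|_\infty<1$ and $\|T\|_\infty<1$. Then there are multipliers $X,Y,Z$ such that*
$$\Theta:=\begin{bmatrix}T_0&T_1X\\ YT_2&Z\end{bmatrix}\quad\text{satisfies}\quad\|\Theta\|_\infty<1,\qquad X(I-Z)^{-1}Y=\Phi .$$

The proof, in Appendix A, uses the classical Möbius map of the matrix ball. The multipliers $X,Y,Z$ are in general noncausal. The predictor will supply the time advance that they need.

*Proof of Theorem 4.1(i).* Scale $z$ so that $\gamma=1$. Choose a stable filter $Q_0$ with $\|T_0+T_1Q_0T_2\|_\infty<1$, and place it in parallel with $\mathcal Q$. After replacing $T_0$ by $T_0+T_1Q_0T_2$ and $\Phi$ by $\Phi-Q_0$, Lemma 4.5 applies.

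Approximate $X,Y,Z$ uniformly by real two-sided FIR filters, containing only powers $\sigma^k$ with $|k|\le n$. We keep the same names, and arrange that $\kappa:=\|\Theta\|_\infty<1$ and
$$\|\hat T-T\|_\infty\le\varepsilon/2,\qquad \hat T:=T_0+T_1X(I-Z)^{-1}YT_2 .$$
Take $\mathcal P$ from Proposition 4.2, with $h=2n+1$ and a tolerance $\varepsilon'$ such that $\kappa(1+\varepsilon')<1$. Apply it to each channel, and define $\mathcal Q$ by
$$v=Yr+Z\mathcal Pv,\qquad q=X\mathcal Pv.\tag{6}$$

*Causality.* With $\tilde v:=\sigma^nv$, time invariance turns (6) into
$$\tilde v=\sigma^nYr+Z\mathcal P\tilde v,\qquad q=\sigma^{-n}X\mathcal P\tilde v .$$
The filter $\sigma^nY$ is causal, and the two operators acting on $\tilde v$ are strictly causal. So this is a network, whose state $x$ consists of finitely many past samples of $\tilde v$ and $r$.

*Stability.* Consider two solutions with the same input, and extend their stored samples by zero into the past. The increment of $\tilde v-Z\mathcal P\tilde v$ then has bounded support and norm $O(|\delta x(0)|)$. Since $Z\mathcal P$ is causal and $\Gamma(Z\mathcal P)<1$, we obtain
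$$\sum_{j\ge j_0}|\delta x(j)|^2\le C|\delta x(j_0)|^2$$
for $j_0=0$, and by time invariance for every $j_0$. These tail sums therefore decay geometrically. Changing the input one sample at a time gives the estimate in Definition 2.1.

*Gain.* We have $(z,v)=\Theta(w,\mathcal Pv)$. For inputs in $\ell_2$, this gives
$$\|\delta z\|^2+\|\delta v\|^2\le\kappa^2\|\delta w\|^2+\kappa^2(1+\varepsilon')^2\|\delta v\|^2 .$$
Thus $\Gamma(\mathcal T)\le\kappa<1$.

*Accuracy.* Let $w$ be an $m$-tone. Then $v^\circ:=(I-Z)^{-1}YT_2w$ is an $m$-tone with $\|v^\circ\|_{\rm rms}\le\|w\|_{\rm rms}/(1-\kappa)$. Put $p:=\mathcal Pv-v^\circ$, so that $v-v^\circ=Zp$ and $z-\hat Tw=T_1Xp$. By (1),
$$\|p\|_{\rm rms}\le\|\mathcal Pv-\mathcal Pv^\circ\|_{\rm rms}+\|\mathcal Pv^\circ-v^\circ\|_{\rm rms}\le\kappa(1+\varepsilon')\|p\|_{\rm rms}+\varepsilon'\|v^\circ\|_{\rm rms}.$$
The constant $\kappa$ does not depend on $\varepsilon'$. Hence (3) holds for small $\varepsilon'$. ∎

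### 4.3 Sensitivity and robustness

**Corollary 4.6.** *In Example 3.4, take $z=(y,y-w)$ and let $\gamma>\gamma_{\rm LTI}$. If $P$ is stable, any $\gamma>1$ qualifies. For all $m$ and $\varepsilon>0$, some stable network gives $\Gamma(\mathcal T)\le\gamma$ and*
$$\|y\|_{\rm rms}\le\varepsilon\|w\|_{\rm rms}\quad\text{for all $m$-tones }w .$$
*Now replace $P$ by $(1+\Delta)P$, where $\Delta$ is a stable filter with $\gamma\|\Delta\|_\infty<1$. With the same controller, the loop started from rest has finite incremental gain. It satisfies the same bound, with $\varepsilon$ replaced by*
$$\frac{\varepsilon}{(1-\|\Delta\|_\infty)(1-\gamma\|\Delta\|_\infty)}.$$

*Proof.* The target $(0,-1)$ has norm $1$. We have $\gamma_{\rm LTI}\ge1$, because every LTI sensitivity has unit feedthrough. For stable $P$, the zero controller gives equality. Theorem 4.1 now yields the first claim.

Let $\mathcal T_y$ and $\mathcal T_y-I$ be the two components of $\mathcal T$. Both have incremental gain at most $\gamma$, and the second is strictly causal. The perturbed loop is the nominal loop driven by $w'=w+\Delta(\mathcal T_y-I)w'$, so the incremental small-gain theorem applies. For the $m$-tone $w^\circ:=(1+\Delta)^{-1}w$ we have
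$$w'-w^\circ=\Delta\big[(\mathcal T_y-I)w'-(\mathcal T_y-I)w^\circ+\mathcal T_yw^\circ\big].$$
Hence $\|w'-w^\circ\|_{\rm rms}\le\varepsilon\|\Delta\|_\infty\|w^\circ\|_{\rm rms}/(1-\gamma\|\Delta\|_\infty)$. Insert this in $\|y\|_{\rm rms}\le\varepsilon\|w^\circ\|_{\rm rms}+\gamma\|w'-w^\circ\|_{\rm rms}$. ∎

**Remark 4.7.** The number $m$ must be fixed before the controller. A periodic pulse train is an $m$-tone for large $m$. Since $P$ is strictly causal, no fixed stable loop attenuates such trains in the limit of long periods. Also, our predictor has memory doubly exponential in $1/\eta$, so its transients are long. Theorem 4.1 identifies a fundamental limit and is not a practical design method.

## 5 HIGS bank approach

We now use only standard HIGS elements, running at the sampling rate.

### 5.1 A HIGS with a noncausal describing function

Take a HIGS with $b=1$ and $k=c\in(0,\tfrac12]$. Given an input $v$, drive it by $e=v-x_h^-$. Then
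$$x_h=\operatorname{med}\big(0,\;c(v-x_h^-),\;v\big),\qquad \mathcal H_cv:=-\pi c^{-3}(x_h-ce).\tag{7}$$
Since $|\delta x_h|\le c|\delta x_h^-|+|\delta v|$, this is a stable HIGS network.

Its steady-state response to $\cos(\vartheta+\omega j)$ has the form $H_c(\omega,\vartheta+\omega j)$. The function $H_c$ is continuous and $2\pi$-periodic in both arguments, and $H_c(\omega,\vartheta+\pi)=-H_c(\omega,\vartheta)$. The describing function is the multiplier
$$D_c(\omega):=\frac1\pi\int_0^{2\pi}H_c(\omega,\vartheta)e^{-i\vartheta}d\vartheta .$$

**Lemma 5.1.** *For every scalar multiplier $\Phi$ and $\varepsilon>0$, there are $c\in(0,\frac12]$ and causal FIR filters $L_1,L_2$ with $\|L_1D_c+L_2-\Phi\|_\infty<\varepsilon$.*

*Proof.* We first show that, uniformly in $\omega$,
$$D_c(\omega)=D(\omega)+O(c),\qquad D(\omega):=i\sin\omega\,|\sin\omega| .$$
Write $p=x_h^-$. Then $x_h-ce=f(v,p)$, where
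$$f(v,p):=\operatorname{med}\big(0,\;c(p-v),\;(1-c)v+cp\big).$$
For $p\ge0$, this is a triangle in $v$ with base $[-cp/(1-c),\,p]$ and height $cp$. The function $f$ is odd in $(v,p)$ and $c$-Lipschitz in $p$. In particular, it vanishes for $|v|>|p|$, and
$$\int f(v,p)\,dv=\frac{c\,p|p|}{2(1-c)} .$$

For $v=\cos\vartheta$, the bound $|x_h|\le c(1+|x_h^-|)$ gives $|x_h|\le2c$ in steady state. Hence $|f|\le2c^2$ and $|x_h-cv|\le4c^2$. On $[0,\pi]$, the function $f$ is therefore supported where $\vartheta=\pi/2+O(c)$. There $p=c\sin\omega+O(c^2)$ and $e^{-i\vartheta}=-i+O(c)$. It follows that
$$\int_0^\pi f\,e^{-i\vartheta}d\vartheta=-\tfrac i2c^3\sin\omega|\sin\omega|+O(c^4).$$
The interval $[\pi,2\pi]$ contributes the same amount, which proves the claim.

It remains to show that the functions $e^{-ik\omega}$ and $e^{-ik\omega}D$, $k\ge0$, span a dense subspace of the continuous functions on the circle. Suppose that a complex measure annihilates all of them. We use two theorems of F. and M. Riesz [21]: a measure with one-sided spectrum has a density, and an integrable function with one-sided spectrum that vanishes on an arc is zero.

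The measure thus has a density $g$, and both $g$ and $Dg$ have spectrum in the negative integers. Then $(D-i\sin^2\omega)g$ has one-sided spectrum and vanishes on $(0,\pi)$, so it is zero. This forces $g=0$ on $(-\pi,0)$, and hence $g=0$. Density follows by the Hahn–Banach theorem.

Taking real parts of the coefficients preserves the approximation of a multiplier. Finally, choose $c$ small. ∎

At some rational frequencies, higher harmonics alias onto the fundamental. We handle these with LTI filters. For $n\ge2$ and $\lambda\in(0,1)$, put
$$\Omega_n:=\{\omega:n!\,\omega\in2\pi\mathbb Z\},\qquad W:=\frac{1+\lambda}2\,\frac{1-\sigma^{n!}}{1-\lambda\sigma^{n!}} .$$
Then $\|W\|_\infty\le1$, $W=0$ on $\Omega_n$, and $W\to1$ locally uniformly off $\Omega_n$ as $\lambda\to1$. Consequently,
$$\lim_{\lambda\to1}\|(1-W)G\|_\infty=0\quad\text{for every multiplier $G$ that vanishes on }\Omega_n.\tag{8}$$
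By the inverse discrete Fourier transform, every multiplier agrees on $\Omega_n$ with a causal FIR filter.

### 5.2 Shaping the plot with a bank of HIGS

**Theorem 5.2.** *For every target $T$ and $\varepsilon>0$, some stable HIGS network $\mathcal Q$ satisfies (3) with $m=1$.*

*Proof.* Every channel of a $1$-tone is a $1$-tone. It therefore suffices to approximate each entry of $\Phi$ on sinusoids, uniformly in time and relative to the amplitude. So let $\Phi$ be scalar. Take $c,L_1,L_2$ from Lemma 5.1, and set $\varepsilon':=\varepsilon/(1+\|L_1\|_\infty)$.

We remove the higher harmonics by averaging over all-pass prefilters. For $\rho\in(0,1)$, let $B_\rho(\zeta):=(\rho+\zeta)/(1+\rho\zeta)$, and consider the bank
$$\mathcal G_M:=\frac1{\rho M}\sum_{l=1}^M\mathcal H_c\,B_\rho(\sigma^l).$$
Its response to a unit sinusoid with current phase $\vartheta$ is $M^{-1}\sum_lf(\omega,\vartheta,e^{-il\omega})$, where
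$$f(\omega,\vartheta,\zeta):=\rho^{-1}H_c\big(\omega,\vartheta+\arg B_\rho(\zeta)\big).$$
The mean of $B_\rho^k$ over $|\zeta|=1$ is $\rho^{|k|}$, and $H_c$ has only odd harmonics. Hence the mean of $f$ over $\zeta$ is $\operatorname{Re}(D_ce^{i\vartheta})+O(\rho^2)$, uniformly in $(\omega,\vartheta)$. Fix $\rho$ so that this error is at most $\varepsilon'$.

Approximate $f$ uniformly within $\varepsilon'$ by a trigonometric polynomial in $\zeta$ of degree at most $n$, with continuous coefficients. Choose a causal FIR filter $L_3$ equal to $\Phi$ on $\Omega_n$. By (8), fix $\lambda$ such that $\|(1-W)(L_3-\Phi)\|_\infty\le\varepsilon$.

For $0<|k|\le n$, the averages $M^{-1}\sum_le^{-ikl\omega}$ are bounded and tend to zero locally uniformly off $\Omega_n$. Since $W$ vanishes on $\Omega_n$, for large $M$ we have
$$|W(\omega)|\,\Big|\frac1M\sum_{l=1}^Mf(\omega,\vartheta,e^{-il\omega})-\operatorname{Re}\big(D_c(\omega)e^{i\vartheta}\big)\Big|\le4\varepsilon'\quad\text{for all }\omega,\vartheta .$$
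Set
$$\mathcal Q:=\mathcal G_MWL_1+WL_2+(1-W)L_3 .$$
By homogeneity, its response to a unit sinusoid is within $4\varepsilon$ of the response of the multiplier $W(L_1D_c+L_2)+(1-W)L_3$. That multiplier is within $2\varepsilon$ of $\Phi$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 5.3 One HIGS overcomes Bode's integral

**Theorem 5.3.** *In Example 3.4, take $z=y$, and let $S_0$ be the sensitivity of any stabilizing LTI controller. Then there are $\kappa>0$ and a stable HIGS network, containing exactly one HIGS, such that*
$$\beta_{\mathcal T}(\omega)\le(1-\kappa)|S_0(\omega)|\quad\text{for all }\omega .$$

For a stable plant we may take $S_0=1$. The exact sensitivity plot then lies uniformly below 0 dB, which no LTI controller can achieve.

*Proof.* Let $Q_0$ be the Youla parameter of the given controller, and put $q=Q_0r+\tilde q$. Then $y=v+G_q\tilde q$, where $v:=(G_r+G_qQ_0)r=S_0w$ is available to the controller. Write $\langle\cdot,\cdot\rangle$ for the time average of a product. These averages exist, since all signals below are almost periodic.

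By Lemma 5.1, choose $c,L_1,L_2$ with $\|G_q(L_1D_c+L_2)-1\|_\infty\le\frac14$. Set $\mathcal G_0:=L_1\mathcal H_c+L_2$. For $v=\cos(\vartheta_0+\omega j)$, move the filters to the other side of the inner product. This shows that $\langle v,G_q\mathcal G_0v\rangle$ is the average, along $\vartheta=\vartheta_0+\omega j$, of
$$f(\omega,\vartheta):=\operatorname{Re}\big(\overline{G_qL_1}\,e^{i\vartheta}\big)H_c(\omega,\vartheta)+\operatorname{Re}\big(\overline{G_qL_2}\,e^{i\vartheta}\big)\cos\vartheta .$$
The mean of $f$ over $\vartheta$ is $\frac12\operatorname{Re}[G_q(L_1D_c+L_2)]\ge\frac38$.

Approximate $f$ uniformly within $\frac1{16}$ by a trigonometric polynomial in $\vartheta$ of degree at most $n$, where $n\ge2$. For $\omega\notin\Omega_n$, the orbit average of this polynomial equals its mean. Hence
$$\langle v,G_q\mathcal G_0v\rangle\ge\tfrac14=\tfrac12\|v\|_{\rm rms}^2\qquad(\omega\notin\Omega_n).$$
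At every frequency, the left-hand side is at least $-K\|v\|_{\rm rms}^2$, where $K:=\Gamma(G_q\mathcal G_0)$.

Choose a causal FIR filter $L_3$ with $G_qL_3=K+1$ on $\Omega_n$. Since $\operatorname{Re}(1-W)\ge0$, (8) gives a $\lambda$ for which $\operatorname{Re}[G_qL_3(1-W)]\ge-\frac14$ everywhere. On $\Omega_n$, this quantity equals $K+1$. Thus $\mathcal G:=\mathcal G_0+L_3(1-W)$ satisfies
$$\langle v,G_q\mathcal Gv\rangle\ge\tfrac14\|v\|_{\rm rms}^2\quad\text{for every $1$-tone }v .$$
With $\tilde q=-\tau\mathcal Gv$, we obtain
$$\|y\|_{\rm rms}^2\le\big(1-\tau/2+\tau^2\Gamma(G_q\mathcal G)^2\big)\|v\|_{\rm rms}^2 .$$
Take $\tau>0$ small, and use $\|v\|_{\rm rms}=|S_0(\omega)|\,\|w\|_{\rm rms}$. ∎

## 6 Conclusions

For discrete-time LTI plants, projected controllers can approximate any algebraically admissible continuous frequency response on a prescribed number of sinusoids. The loop remains δISS, and the incremental gain can be brought arbitrarily close to $\max\{\|T\|_\infty,\gamma_{\rm LTI}\}$, but not below it. On single sinusoids, standard HIGS elements give the same shaping freedom. For scalar plants without zeros on the unit circle, one element already improves every LTI sensitivity plot.

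We have not shown that HIGS elements running at the sampling rate reach the optimal gain. The least memory needed for a given accuracy also remains open.

## A Proofs of technical results

*Proof of Theorem 4.1(ii).* Suppose that $T$ is attainable at level $\gamma$ with fading operators. Apply (1) and (3) to a $1$-tone in the direction of the largest singular value of $T(\omega)$. This gives $\|T(\omega)\|\le\gamma+\varepsilon$ for every $\varepsilon>0$, so $\|T\|_\infty\le\gamma$.

To show that $\gamma_{\rm LTI}\le\gamma$, we linearize by invariant means, following Lindenstrauss [22, Chapter 7]. The group generated by the translations of $\ell_2$ and the time shift is solvable, hence amenable. So the bounded functions on $\ell_2$ admit a mean $\mathsf M$ that is invariant under this group. Given a fading $\mathcal Q$ with $\Gamma(\mathcal T)\le\gamma$, define
$$(Qr)(j):=\mathsf M_{r'}\mathsf M_{w'}\big[\mathcal Q(r'+T_2w'+r)-\mathcal Q(r'+T_2w')\big](j).$$
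Invariance makes $Q$ additive and time-invariant, and $|(Qr)(j)|\le C\sum_{k\ge0}\rho^k|r(j-k)|$. Thus $Q$ is a causal LTI operator with an exponentially decaying impulse response.

For fixed $r'$, the function $w'\mapsto[\mathcal Q(r'+T_2w')-\mathcal Q(T_2w')](j)$ is bounded. Its mean is unchanged by the translation $w'\mapsto w'+w$. Hence, for $r=T_2w$, the inner mean above does not depend on $r'$. Setting $r'=0$ gives, coordinatewise,
$$(T_0+T_1QT_2)w=\mathsf M_{w'}\big[\mathcal T(w'+w)-\mathcal Tw'\big].$$
By convexity, the right-hand side has norm at most $\gamma\|w\|$. Truncating the impulse response of $Q$ yields $\gamma_{\rm LTI}\le\gamma$. ∎

*Proof of Lemma 4.4.* We use ridge functions, as in [23]. Approximate $V$ in $C^1$ on the unit sphere by an odd polynomial, and extend homogeneously. This approximates $V$ in the Lipschitz seminorm. Odd polynomials are linear combinations of odd powers of linear forms. It therefore suffices to treat
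$$V(x)=|x|\,p(\xi^\top x/|x|),$$
where $p$ is an odd polynomial in one variable.

The norm $|x|$ is a constant multiple of the integral of $|\zeta^\top x|$ over unit vectors $\zeta$. Riemann sums give norms $\nu(x)=\sum_l|\zeta_l^\top x|$ that converge to $|x|$ locally uniformly. By convexity, their subgradients converge uniformly on the unit sphere to $x/|x|$ [24, Theorem 24.5]. With $t=\xi^\top x/\nu(x)$, the function $\nu(x)p(t)$ has gradient
$$p'(t)\xi+\big(p(t)-tp'(t)\big)\nabla\nu(x)$$
almost everywhere. So it converges to $V$ in the Lipschitz seminorm.

Fix $\nu$, and let $t_0$ bound $|t|$. Choose an odd piecewise-linear $\tilde p$ whose derivative is uniformly close to $p'$ on $[-t_0,t_0]$. The map $(v,a)\mapsto a\,(p-\tilde p)(v/a)$ then has a small Lipschitz constant on the convex cone $|v|\le t_0a$. Hence we may replace $p$ by $\tilde p$.

On $[-t_0,t_0]$, the function $\tilde p$ is a linear combination of saturations $\operatorname{sat}_a(t):=\operatorname{med}(-a,a,t)$. Moreover, $\nu(x)\operatorname{sat}_a(t)=\operatorname{sat}_{a\nu(x)}(\xi^\top x)$. The dead zones $\operatorname{dz}_a:=\mathrm{Id}-\operatorname{sat}_a$ satisfy $\operatorname{dz}_{a+a'}=\operatorname{dz}_a\circ\operatorname{dz}_{a'}$. Thus $\operatorname{dz}_{a\nu(x)}$ is a cascade of the maps $v\mapsto v-\operatorname{med}(-e_l,e_l,v)$, with $e_l=a\zeta_l^\top x$. This is a static network. ∎

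*Proof of Lemma 4.5.* All operations below are pointwise in $\omega$ and produce multipliers. Put
$$R:=(I-T_0^*T_0)^{1/2},\quad R_*:=(I-T_0T_0^*)^{1/2},\quad U:=R_*^{-1}T_1,\quad V:=T_2R^{-1},\quad N:=VT_0^*U .$$
Since $T_0^*R_*^{-1}=R^{-1}T_0^*$, we have
$$I-T_0^*U\Phi V=R^{-1}(I-T_0^*T)R^{-1}.$$
This matrix is invertible, and hence so is $I-N\Phi$. Set $\Psi:=\Phi(I-N\Phi)^{-1}$. Then
$$K:=U\Psi V=R_*^{-1}(T-T_0)(I-T_0^*T)^{-1}R .$$
Expanding both sides verifies the identity
$$(I-T^*T_0)R^{-2}(I-T_0^*T)-(T-T_0)^*R_*^{-2}(T-T_0)=I-T^*T .$$
Its right-hand side is positive definite, so $\|K\|_\infty<1$.

For $\tau>0$, define
$$Y:=(\tau I+VV^*)^{-1/2},\qquad X:=\Psi Y^{-1},\qquad Z:=-YNX .$$
Then $\|YV\|_\infty<1$. Also $UX(UX)^*=KK^*+\tau U\Psi\Psi^*U^*$, so $\|UX\|_\infty<1$ for small $\tau$. Now
$$\Theta=\begin{bmatrix}I&0\\0&YV\end{bmatrix}\begin{bmatrix}T_0&R_*\\R&-T_0^*\end{bmatrix}\begin{bmatrix}I&0\\0&UX\end{bmatrix},$$
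and the middle factor is unitary.

Consider a nonzero vector $(w,p)$. If $p\ne0$, the right factor strictly shortens it. If $p=0$, then $Rw\neq0$, and the left factor strictly shortens $(T_0w,Rw)$. By compactness, $\|\Theta\|_\infty<1$. Finally,
$$X(I-Z)^{-1}Y=\Psi(I+N\Psi)^{-1}=\Phi .\qquad∎$$

## B Proof of Lemma 4.3

We need two lemmas. The first is a discrete Carleson embedding, proved by the usual covering argument (cf. [21]).

Let $a_j,\alpha_j\ge0$. For a finite interval $I\subset\mathbb Z$, write $a^2(I):=\sum_{j\in I}a_j^2$ and
$$\mathsf A(I):=\Big(\frac1{a^2(I)}\sum_{j\in I}a_j^{2/3}\alpha_j^{4/3}\Big)^{3/4},$$
with $\mathsf A(I):=0$ if $a^2(I)=0$. By Hölder's inequality,
$$\sum_{j\in I}a_j\alpha_j\le a^2(I)\,\mathsf A(I).\tag{9}$$

**Lemma B.1.** *Suppose that countably many finite intervals $I_n$ carry weights $c_n\ge0$, and that $\sum_{I_n\subset I}c_n\le K\,a^2(I)$ for every finite interval $I$. Then*
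$$\sum_nc_n\mathsf A(I_n)^2\le17K\sum_j\alpha_j^2 .$$

*Proof.* We may assume that the family is finite. Let $f_j:=(\alpha_j/a_j)^{4/3}$, with $f_j:=0$ if $a_j=0$. Then $\bar f_n:=\mathsf A(I_n)^{4/3}$ is the $a^2$-weighted average of $f$ on $I_n$.

For $\lambda>0$, let $\mathcal U$ be the union of the intervals with $\bar f_n>2\lambda$. Each of them satisfies $\lambda a^2(I_n)\le\sum_{j\in I_n,\,f_j>\lambda}a_j^2f_j$. A minimal subcover of $\mathcal U$ covers each point at most twice. Applying the hypothesis to the maximal intervals of $\mathcal U$, we get
$$\sum_{\bar f_n>2\lambda}c_n\le K\sum_{j\in\mathcal U}a_j^2\le\frac{2K}\lambda\sum_{f_j>\lambda}a_j^2f_j .$$
Multiply by $3\sqrt{2\lambda}$ and integrate over $\lambda>0$. This gives
$$\sum_nc_n\bar f_n^{3/2}\le12\sqrt2\,K\sum_ja_j^2f_j^{3/2}\le17K\sum_j\alpha_j^2 .\qquad∎$$

Fix a block $b$ with $E_b>0$. Call a band *active* if $E_{\iota b}\ge\theta E_b$. Call a scale *bad* if one of its active bands has $1-|\phi_{\iota b}|^2>\eta^4$, and *good* otherwise.

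**Lemma B.2.** *At most $C\theta^{-2}\eta^{-4}$ scales are bad, where $C$ is an absolute constant.*

*Proof.* We have
$$E_{\iota b}^2(1-|\phi_{\iota b}|^2)=\iint F_\iota(\omega)F_\iota(\omega')\big(1-\cos N(\omega-\omega')\big)\,d\mu_b(\omega)\,d\mu_b(\omega').$$
Let $\Delta:=|\omega-\omega'|$. One of the two frequencies lies at distance at least $\Delta/2$ from $2\pi k/N$. By (4), the integrand is at most
$$\min\{(N\Delta)^2/2,\ 8\pi^2/(N\Delta)^2\}.$$
This bound does not depend on $k$. Its sum over dyadic $N$ is at most an absolute constant $C$, uniformly in $\Delta$. Hence
$$\sum_N\max_kE_{\iota b}^2(1-|\phi_{\iota b}|^2)\le CE_b^2 .$$
Each bad scale contributes at least $\theta^2\eta^4E_b^2$ to the left-hand side. ∎

*Proof of Lemma 4.3.* Choose $M\ge C\theta^{-2}\eta^{-6}$. In each block, at most $\eta^2M$ scales are then bad. The gain bound will hold for every $L$, which we fix in Step 5.

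*Step 1: Reduction to a derivative bound.* The map $\mathcal B$ is continuous on $\ell_2$. Pairs of signals whose corresponding blocks are all linearly independent are dense in $\ell_2\times\ell_2$. On the segment joining such a pair, no block vanishes. It therefore suffices to bound the derivative of $\mathcal B$ at a signal $d$ with no zero block. We denote by a dot the derivative in a direction $\dot d\in\ell_2$.

Define $a_b:=\|d_b\|$, $\alpha_b:=\|\dot d_b\|$, and
$$a_{\iota b}^2:=\int F_\iota|\hat d_b|^2\frac{d\omega}{2\pi},\qquad\alpha_{\iota b}^2:=\int F_\iota|\hat{\dot d}_b|^2\frac{d\omega}{2\pi}.$$
For each scale, these sum over $k$ to $a_b^2$ and $\alpha_b^2$, respectively.

Let $\mathsf A_b$ and $\mathsf A_{\iota b}$ be the values of $\mathsf A(I_b)$ for the sequences $(a,\alpha)$ and $(a_\iota,\alpha_\iota)$. Put
$$c_b:=\min\{a_b^2,E_b\},\qquad c_{\iota b}:=\min\{a_{\iota b}^2,E_{\iota b}\},\qquad H_{Nb}^2:=\sum_kc_{\iota b}\mathsf A_{\iota b}^2 .$$
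If $I_b\subset I$, then either $b\in I$ or $b=\max I+1$. In the latter case, $c_b\le E_b\le a^2(I)$. So Lemma B.1 applies with $K=2$, and likewise in each band. We obtain
$$\sum_bc_b\mathsf A_b^2\le34\|\dot d\|^2,\qquad\sum_bH_{Nb}^2\le34\|\dot d\|^2\quad\text{for each }N.\tag{10}$$

*Step 2: The filter coefficients.* By Cauchy–Schwarz and (9),
$$|\dot E_b|\le2E_b\mathsf A_b,\qquad|\dot E_{\iota b}|\le2E_{\iota b}\mathsf A_{\iota b}.$$
The derivative of $s(E_{\iota b}/E_b)$ is therefore at most $2\eta(\mathsf A_{\iota b}+\mathsf A_b)$ in modulus. Next,
$$\dot\phi_{\iota b}=\frac1{E_{\iota b}}\int F_\iota\,(e^{iN\omega}-\phi_{\iota b})\,d\dot\mu_b .$$
For $b'\in I_b$, define $\psi_{b'}\in[0,2]$ by $\psi_{b'}^2a_{\iota b'}^2=\int F_\iota|e^{iN\omega}-\phi_{\iota b}|^2d\nu_{b'}$. The $a_\iota^2$-weighted average of $\psi^2$ over $I_b$ is $1-|\phi_{\iota b}|^2$. The average of $\psi^4$ is at most four times this. Cauchy–Schwarz, followed by Hölder's inequality with exponents $4$ and $4/3$, gives
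$$|\dot\phi_{\iota b}|\le\frac2{E_{\iota b}}\sum_{b'\in I_b}\psi_{b'}a_{\iota b'}\alpha_{\iota b'}\le3(1-|\phi_{\iota b}|^2)^{1/4}\mathsf A_{\iota b}.$$
Thus $\dot g_{\iota b}=0$ for inactive bands, while active bands satisfy
$$|\dot g_{\iota b}|\le\big(5\eta+3\cdot\mathbf 1_{N\text{ bad}}\big)\mathsf A_{\iota b}+2\eta\mathsf A_b.\tag{11}$$

On block $b$, the derivative of (5) is
$$\chi\,G_b\dot d_b+\chi\,\dot G_bd_b+\dot\chi\,G_bd_b .$$
Over all blocks, the first term has norm at most $\|\dot d\|$.

For the other two terms, let $t_b$ be the last $t<J$ with $R_b(t)<\varsigma E_b$. Both terms vanish for $t>t_b$. We also use that every strictly causal filter $G$ satisfies
$$\sum_{t'\le t}|(Gd_b)(t')|^2\le\|G\|_\infty^2R_b(t).\tag{12}$$

*Step 3: The term $\chi\dot G_bd_b$.* Suppose first that $a_b^2\le\theta E_b$. Then $c_b=a_b^2$, and $c_{\iota b}=a_{\iota b}^2$ for every active band. Jensen's inequality and (4) give $|\sum_k\dot g_{\iota b}F_\iota|^2\le\sum_k|\dot g_{\iota b}|^2F_\iota$. Hence, by (11),
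$$\|\dot G_bd_b\|\le\frac1M\sum_N\Big(\sum_k|\dot g_{\iota b}|^2a_{\iota b}^2\Big)^{1/2}\le2\eta\sqrt{c_b}\,\mathsf A_b+8\eta\Big(\frac1M\sum_NH_{Nb}^2\Big)^{1/2}.$$
The last step uses Cauchy–Schwarz in $N$, and that the fraction of bad scales is at most $\eta^2$.

Suppose instead that $a_b^2>\theta E_b$, so that $c_b\ge\theta E_b$. Since $a_{\iota b'}\le a_{b'}$ and $\alpha_{\iota b'}\le\alpha_{b'}$, active bands satisfy $\mathsf A_{\iota b}\le\theta^{-3/4}\mathsf A_b$. Then (11) gives $\|\dot G_b\|_\infty\le10\theta^{-3/4}\mathsf A_b$. By (12) and $\varsigma=\eta^2\theta^3$,
$$\|\chi\dot G_bd_b\|\le10\theta^{-3/4}\mathsf A_b\sqrt{\varsigma E_b}\le10\eta\sqrt{c_b}\,\mathsf A_b .$$

Combining the two cases with (10), the second term has total norm at most $18\sqrt{34}\,\eta\|\dot d\|$.

*Step 4: The term $\dot\chi\,G_bd_b$.* We have $\dot\chi=0$ where $R_b(t)=0$. Elsewhere,
$$|\dot\chi|\le\eta\,|\dot R_b(t)|/R_b(t)+2\eta\mathsf A_b .$$
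Since $R_b(t_b)\le c_b$, (12) shows that the part $2\eta\mathsf A_b$ contributes at most $2\eta\sqrt{c_b}\,\mathsf A_b$ on block $b$.

For the other part, apply Lemma B.1 within the block. Use the sequences $|d_b(t)|$ and $|\dot d_b(t)|$, and give the interval $\{0,\dots,t-1\}$ the weight $|(G_bd_b)(t)|^2$. By (12), the hypothesis holds with $K=1$. By (9), $|\dot R_b(t)|/R_b(t)\le2\mathsf A(\{0,\dots,t-1\})$. This part therefore contributes at most $2\sqrt{17}\,\eta\,\alpha_b$.

Summing the three terms and using (10), we conclude that
$$\Gamma(\mathcal B)\le1+(20\sqrt{34}+2\sqrt{17})\,\eta\le1+125\eta .$$

*Step 5: On tones, the past controls the current block.* Let $d$ be an $m$-tone with $\|d\|_{\rm rms}=1$. Write $d(j)=\sum_{l=1}^n\xi_le^{i\omega_lj}$, with $n\le2m$ distinct frequencies and $\sum_l|\xi_l|^2=1$.

For fixed $\omega$, the sequence $f(b):=\hat d_b(\omega)$ is annihilated by $\prod_l(1-e^{i\omega_lJh}\sigma^h)$ for every $h\ge1$. The coefficients of this polynomial are bounded by binomial coefficients, so
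$$|f(b)|^2\le4^n\sum_{l=1}^n|f(b-lh)|^2 .$$
For $L\ge2m$, average over $1\le h\le\lfloor L/n\rfloor$. Each earlier block occurs at most $n$ times. This gives the inequality of measures
$$\nu_b\le\frac{K_m}L\,\mu_b,\qquad K_m:=8m^216^m.\tag{13}$$
Fix $L\ge2m$ such that $K_m/L\le\varsigma e^{-2/\eta}$. Then $\chi=1$ throughout every block with $E_b>0$. If $E_b=0$, both $d_b$ and the output block vanish. In the former case, the squared error on block $b$ is at most
$$\int|1-G_b|^2d\nu_b\le\frac{K_m}L\int|1-G_b|^2d\mu_b.\tag{14}$$

*Step 6: Accuracy on the past.* Write $s_\iota:=s(E_{\iota b}/E_b)$. Jensen's inequality gives
$$\int|1-G_b|^2d\mu_b\le\frac1M\sum_\iota\int F_\iota|e^{iN\omega}-g_{\iota b}|^2d\mu_b=\frac1M\sum_\iota E_{\iota b}\big(1-s_\iota(2-s_\iota)|\phi_{\iota b}|^2\big).$$
The last factor is always at most $1$. It is at most $\eta^4$ when the scale is good and $E_{\iota b}\ge\eta^4E_b$. Hence
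$$\int|1-G_b|^2d\mu_b\le2\eta^2E_b+\max_N\sum_k\min\{E_{\iota b},\eta^4E_b\}.\tag{15}$$

Since $|d|^2\le2m$, we have $E_b\le2mLJ$. Next, $a_{\iota b'}^2$ is the energy of $d_{b'}$ after the filter with taps $N^{-1}e^{2\pi ikl/N}$, $0\le l<N$. This output has at most $2J$ nonzero samples. In each sample, the $l$-th exponential contributes $\xi_l$ times a partial geometric sum of modulus at most $\Lambda_\iota(\omega_l)^{1/2}$. By Cauchy–Schwarz,
$$E_{\iota b}\le2LJ\sum_l\Lambda_\iota(\omega_l).$$
From (4), $\sum_k\min\{\Lambda_\iota(\omega),\eta^4\}\le C\eta^2$ with an absolute constant $C$, for all $N$ and $\omega$. The right-hand side of (15) is therefore at most $C'm^2\eta^2LJ$, with $C'$ absolute.

By (14), the mean-square error on each block is at most $C'm^2K_m\eta^2$. The accuracy bound follows with $C_m:=m\sqrt{C'K_m}$. ∎
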